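# The price of volatility in testing the martingale hypothesis against autoregressions of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that a time series is a conditionally sub-Gaussian martingale difference sequence. The alternatives are autoregressions of infinite order. Their regression function is bounded and Lipschitz in the $j$th lag with constant $Lj^{-a}$, where $a>1$ and the constants sum to less than one. Their errors are conditionally Gaussian, with an arbitrary predictable volatility in $[1-\delta,1+\delta]$, $\delta\le 1/4$. For $a>3/2$, the smallest detectable in-sample root mean square of the conditional mean has exact order
$$(\log n)^{-a}+\delta^{2}(\log n)^{1-a},$$
uniformly in $\delta$. For $1<a\le 3/2$ the factor $\delta^2$ becomes $\delta^{2a-1}$, and our bounds match up to a power of $\log(1/\delta)$. Thus any fixed $\delta>0$ costs a full factor $\log n$. The same rates govern forecasting. In the static regression obtained by generating the regressors in the opposite order, the minimax estimation rate has the different factor $\delta^{2-1/a}$.

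## 1 Introduction

The martingale hypothesis says that no function of the past helps to predict the mean of the next observation. Since it involves every lag, its natural alternative is an autoregression of infinite order. It also leaves the conditional variance free, which is essential for financial returns. In problems of finite order, a volatility that is bounded above and below usually affects only constants. We show that in infinite order it changes the rate.

Doukhan and Wintenberger (2008) constructed stationary autoregressions that are Lipschitz in each lag with summable constants, and Linton and Sancetta (2009) studied consistent estimation given the infinite past. Hong and Linton (2016), who name the martingale hypothesis among their motivations, obtained logarithmic rates for a Nadaraya-Watson estimator. For Lipschitz constants of order $j^{-a}$, their conditions require $a>2$ and give a power of $1/\log n$ below $a-3/2$. Those rates concern one estimator, under pointwise or uniform loss, with independent or Gaussian regressors. They leave open how much predictability can escape every procedure.

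Tests against nonlinear alternatives with unboundedly many lags were proposed by de Jong (1996) and Escanciano and Velasco (2006). Guay, Guerre and Lazarová (2013) found optimal rates against alternatives described by autocorrelations, and Ingster and Stepanova (2011) studied detection of functions of infinitely many variables in white noise. For estimation from independent functional data, lower bounds are due to Mas (2012) and Meister (2016).

The work closest to ours treats Lipschitz functions under a Gaussian or product design. It includes Adcock, Griebel and Maier (2024), Bizeul and Klartag (2025), Adcock, Maier and Parhi (2025), and the sharp rates of Liu (2026). Our rate for constant volatility is the time series counterpart of these results, and we borrow their use of Hermite expansions. That theory does not extend directly to varying volatility. The law of the infinite past is then unknown, and may be singular with respect to the Gaussian product measure however small the variation is.

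In this paper we determine the effect of volatility on both testing and forecasting, for the model in the abstract. The bounds match up to constants if $a>3/2$, and for every $a>1$ if $\delta$ is fixed. A factor $\log^{5/2}(1/\delta)$ remains between them when $a\le3/2$ and $\delta\to0$. The lower bound comes from a stationary example in which a faint volatility pattern confirms an earlier event in the sample path. The upper bound uses the order in which the lags were generated, and we show that reversing this order changes the answer.

## 2 Some Preliminaries

Consider the model
$$Y_t=m(X_t)+u_t,\qquad X_t=(Y_{t-1},Y_{t-2},\ldots),\qquad t\in\mathbb Z, \tag{1}$$
from which $Y_1,\ldots,Y_n$ are observed. Fix $a>1$ and $L>0$, put $c_j=Lj^{-a}$, and suppose that $\kappa=\sum_jc_j<1$.

### 2.1 Dependence structure and hypotheses

**Assumptions A**

A1. *The Borel function $m:\mathbb R^{\mathbb N}\to[-1,1]$ satisfies $|m(x)-m(x')|\le\sum_jc_j|x_j-x_j'|$.*

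A2. *The process is adapted to a filtration $(\mathcal F_t)$, and $u_t=\sigma_t\varepsilon_t$. Here $\varepsilon_t$ is standard normal and independent of $\mathcal F_{t-1}$, while $\sigma_t$ is $\mathcal F_{t-1}$-measurable with $|\sigma_t-1|\le\delta\le1/4$.*

Write $\mathcal L$ for the class of functions in A1, and $\mathcal A_\delta$ for the class of models (1) satisfying A1 and A2.

**Remark.** A1 is the bounded, Lipschitz and strictly contractive case of Assumption A8 of Hong and Linton (2016). A2 is a discrete time version of the uncertain volatility model of Avellaneda, Levy and Parás (1995). Neither stationarity nor mixing is assumed, and $\delta$ may depend on $n$.

**Definition 1.** *The null class $\mathcal N$ consists of all processes with $E(e^{\lambda Y_t}\mid X_t)\le e^{\lambda^2}$ for all real $\lambda$ and all $t$.*

Every such process is a martingale difference sequence, and $\mathcal N$ contains the members of $\mathcal A_\delta$ with $m=0$. The size of a test is its largest rejection probability over $\mathcal N$. We measure departure from the null by the predictability present during the sample period,
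$$\|m\|_n^2=\frac1n\sum_{t=1}^n m(X_t)^2 .$$
The rate of interest is
$$r_n(\delta)=(\log n)^{-a}+\delta^{\min(2,\,2a-1)}(\log n)^{1-a}. \tag{2}$$
Put $\bar r_n(\delta)=r_n(\delta)$ if $a>3/2$ or $\delta=0$. Otherwise, obtain $\bar r_n(\delta)$ by multiplying the second term of (2) by $\log^{5/2}(1/\delta)$.

Throughout, $c$ and $C$ are positive constants that depend only on $(a,L)$ and may change between occurrences. The sample size exceeds a threshold depending only on $(a,L)$. The symbols $\asymp$ and $o(1)$ are uniform in $\delta$.

### 2.2 Comparison with Gaussian measure

Let $U_t=(u_{t-1},u_{t-2},\ldots)$, and let $\gamma$ denote standard Gaussian measure in any dimension. The first lemma shows that the cost of treating the latest $D$ errors as Gaussian does not depend on the earlier ones.

**Lemma 1.** *Under A2, every Borel $F\ge0$ satisfies*
$$EF(U_t)\le e^{2D\delta^2}\sup_{y\in\mathbb R^{\mathbb N}}\Big(\int_{\mathbb R^D}F(x,y)^2\,\gamma(dx)\Big)^{1/2}.$$

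The Ornstein-Uhlenbeck operator at time $\tau\in(0,\infty]$ is
$$Th(x)=\int h\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,y\big)\,\gamma(dy).$$
It multiplies the Hermite component of degree $j$ by $e^{-\tau j}$. The next lemma is the rotation argument of Maurey and Pisier (Pisier 1986), stopped at a small angle as in Ledoux (1994).

**Lemma 2.** *If $h$ has Euclidean Lipschitz constant at most $\sqrt V$, then for $v>0$,*
$$\gamma\big(|h-Th|>4\sqrt{Vv\min(\tau,1)}\big)\le2e^{-2v}.$$

### 2.3 The test and the forecast

The main step in the upper bound is that one finite set approximates $\mathcal L$ for all volatility processes at once.

**Lemma 3.** *There is a set $\mathcal G\subset\mathcal L$, depending only on $(n,a,L)$, with $\log|\mathcal G|\le\sqrt n$ and the following property. For each $m\in\mathcal L$ there is $g\in\mathcal G$ such that*
$$\sup_tE\{m(X_t)-g(X_t)\}^2\le C\bar r_n(\delta)^2$$
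*for every $\delta\in[0,1/4]$ and every model in $\mathcal A_\delta$ with regression function $m$.*

For $g\in\mathcal G$ write $g_t=g(Y_{t-1},\ldots,Y_1,0,0,\ldots)$. We reject the martingale hypothesis when
$$\max_{g\in\mathcal G}\sum_{t=1}^n\big(g_tY_t-\tfrac12g_t^2\big)\ge2\log(n|\mathcal G|). \tag{3}$$
For forecasting we use exponential weights over the net, in the manner of Yang and Barron (1999):
$$\widehat m_t=\sum_{g\in\mathcal G}w_t(g)g_t,\qquad w_t(g)\propto\exp\Big\{-\frac18\sum_{s=1}^{t-1}(Y_s-g_s)^2\Big\},\qquad \sum_gw_t(g)=1. \tag{4}$$
Neither procedure uses $\delta$. They establish what is attainable, and we make no claim of computational efficiency.

## 3 Asymptotic Properties

We give the lower bound first, then the upper bound, and finally the comparison with static regression. Section 4 contains the proofs.

### 3.1 Lower bound

**Theorem 1.** *There are $c>0$ and $\epsilon_n\to0$, depending only on $(a,L)$, such that the following hold for all $\delta\in[0,1/4]$.*

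*(i) For every test there is a model in $\mathcal A_\delta$ with*
$$P\{\|m\|_n\ge c\,r_n(\delta)\}\ge1-\epsilon_n,$$
*under which the power of the test exceeds its size by at most $\epsilon_n$.*

*(ii) For all forecasts $\widetilde m_t=\widetilde m_t(Y_1,\ldots,Y_{t-1})$ there is a model in $\mathcal A_\delta$ with*
$$\frac1n\sum_{t=1}^nE\{\widetilde m_t-m(X_t)\}^2\ge c\,r_n(\delta)^2 .$$

*These models can be taken to be strictly stationary, uniformly ergodic Markov chains of order at most $3(\log n)^4$. Part (i) remains true if size is computed over the strictly stationary members of $\mathcal N$ only.*

**Remark.** The example compares windows of $D$ observations with a large random collection of templates, and a match produces a conditional mean of random sign. The Lipschitz condition forces near matches to contribute too. As their signs differ, they cancel, which limits the mean to order $(\log n)^{-a}$.

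Volatility removes this cancellation. After a full match, it follows a faint pattern attached to that template for $D$ periods. The regression function checks for the pattern, and can thereby discard $\exp(cD\delta^2)$ near matches. The choices $D\asymp\log n$ and $D\asymp\delta^{-2}\log n$ give the two powers of $\delta$ in (2).

Random balls play a similar role in locality sensitive hashing (Andoni and Indyk 2006). Counting coincidences is familiar from Paninski (2008), and hiding alternatives in a large null class from Shah and Peters (2020).

### 3.2 Optimal rates

**Theorem 2.** *The test (3) has size at most $1/n$. For every $\delta\in[0,1/4]$, every model in $\mathcal A_\delta$ and every $A\ge1$,*
$$P\{\text{the test accepts and }\|m\|_n\ge A\,\bar r_n(\delta)\}\le C/A^2 .$$
*Under the same models, the forecasts (4) satisfy*
$$\frac1n\sum_{t=1}^nE\{\widehat m_t-m(X_t)\}^2\le C\bar r_n(\delta)^2 .$$

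Together, the two theorems identify the minimax separation rate for testing and the minimax root mean square error for forecasting.

**Corollary 1.** *For every $a>1$, both rates are $(\log n)^{-a}$ if $\delta=0$, and $(\log n)^{1-a}$ if $\delta\in(0,1/4]$ is fixed. For $a>3/2$ and any sequence $\delta_n\in[0,1/4]$, both are $r_n(\delta_n)$. In that case the constant volatility rate persists if and only if $\delta_n=O((\log n)^{-1/2})$.*

**Remark.** Detecting predictability of size $\rho$ thus takes $\log n\asymp\rho^{-1/a}$ under constant volatility, and $\log n\asymp\rho^{-1/(a-1)}$ under any fixed band. It matters that the null is the martingale hypothesis. The sample variance easily separates $\mathcal A_0$ from standard Gaussian white noise, but it rejects other martingale differences as well.

### 3.3 Static regression

In an autoregression the most influential regressors are generated last. The next assumption keeps the same kind of dependence but generates them first.

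**Assumption S.** *The pairs $(Y_t,X_t)$, $t\le n$, are independent copies of $(Y,X)$, where $Y=m(X)+\varepsilon$, $m\in\mathcal L$ and $X=(Z_1,Z_2,\ldots)$ with*
$$Z_j=\sigma_j(Z_1,\ldots,Z_{j-1})\,e_j .$$
*The variables $\varepsilon,e_1,e_2,\ldots$ are independent standard normal, and the Borel functions $\sigma_j$ satisfy $|\sigma_j-1|\le\delta\le1/4$.*

**Theorem 3.** *For every $a>1$, uniformly in $\delta$,*
$$\inf_{\widehat m}\,\sup\big[E\{\widehat m(X)-m(X)\}^2\big]^{1/2}\asymp(\log n)^{-a}+\delta^{2-1/a}(\log n)^{1-a}.$$
*The supremum is over all models satisfying S, and $X$ is independent of the sample.*

**Remark.** Since $2-1/a<\min(2,2a-1)$, the static problem is the more sensitive one. For $a=2$ and $\delta=(\log n)^{-1/2}$, the autoregressive rate is $(\log n)^{-2}$ and the static rate is $(\log n)^{-7/4}$.

## 4 Appendix: Proofs of the main results

We use the Azuma-Hoeffding inequality in the following form. A sum of $D$ martingale differences, each with conditional range of length at most $b$, exceeds $y>0$ with probability at most $\exp\{-2y^2/(Db^2)\}$.

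### 4.1 Proof of Theorem 1

**Step 1: Parameters.** Put $d=\log n$. Fix a large absolute constant $C_0\ge2400$ and a small one $\epsilon_0\le1$. Call a pair $(D,\eta)$, with $D$ an integer, *admissible* if
$$C_0d\le D\le d^4,\qquad 0\le\eta\le\min(\delta,1/10),\qquad K:=D\eta^2\in\{0\}\cup[128,\epsilon_0d].$$
Put $R=1/4$ if $\eta=0$, and $R=K/64$ otherwise. For any admissible pair we shall prove the theorem with $r_n(\delta)$ replaced by
$$R\,D^{1/2-a}d^{-1/2}. \tag{5}$$

To see that this suffices, let $\eta_1=\min\{\delta,1/10,(\epsilon_0/(2C_0))^{1/2}\}\asymp\delta$ and consider three pairs.

- The pair $(\lceil C_0d\rceil,0)$ makes (5) of order $d^{-a}$.
- The pair $(\lceil C_0d\rceil,\eta_1)$ gives $\delta^2d^{1-a}$ when $K\ge128$. When $K<128$, we have $\delta^2d^{1-a}\le Cd^{-a}$.
- The pair $(\lfloor\epsilon_0d/\eta_1^2\rfloor,\eta_1)$ is admissible when $\eta_1\ge1/d$, and gives $\delta^{2a-1}d^{1-a}$. When $\eta_1<1/d$, this quantity is at most $Cd^{-a}$.

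Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $S(\theta)=\sum_{j\le D}\cos\theta_j$. Write $p(y)=P\{S(\theta)>y\}$ for $\theta$ uniform on $\mathbb T^D$. Since $Ee^{\lambda\cos\theta_1}\le e^{\lambda^2/4}$, we have $p(y)\le e^{-y^2/D}$.

For a bound in the other direction we use Kolmogorov's converse inequality (Ledoux and Talagrand 1991, Lemma 8.1). A sum of independent centred variables bounded by one, with total variance $b^2$, exceeds $y$ with probability at least $e^{-y^2/b^2}$ whenever $y/b$ is sufficiently large and $y/b^2$ sufficiently small. Here $b^2=D/2$. With $z_0=32\sqrt{Dd}$, $H=z_0^2/D=1024d$ and $C_0$ large, we obtain
$$p(2z_0)\ge e^{-8H},\qquad p(3z_0)\le e^{-9H}. \tag{6}$$

Divide $[z_0,2z_0]$ into $\lceil8H/R\rceil$ intervals of equal length $\Delta$. By (6), one of them, say $[z,z+\Delta]$, satisfies
$$p(z)\le e^Rp(z+\Delta). \tag{7}$$
We have $R\sqrt{D/d}/512\le\Delta\le R\sqrt{D/d}/256$. If $\eta>0$, then $K\le d$ gives $\Delta\le D\eta/8$. The number
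$$\rho=c_{3D}\Delta/4$$
has the order of (5). Moreover, $\rho=o(1)$ and $D\rho^2\le CD^{2-2a}d=o(d)$.

**Step 2: The alternatives.** A *template* is a triple $(\omega,\xi,\zeta)\in\mathbb T^D\times\{\pm1\}^D\times\{\pm1\}^D$. Let $\Xi$ be a Poisson process of uniformly distributed templates with total intensity
$$M=\{Dp(z+\Delta)\}^{-1}\le e^{8H}.$$
Put $W_\tau=2(Y_{\tau-D+1},\ldots,Y_\tau)\bmod2\pi$. The *score* of a template at time $\tau$ is $S(\omega-W_\tau)$. A score above $z$ is a *hit*. The hit is *full* if the score exceeds $z+\Delta$, and *partial* otherwise.

If there is exactly one full hit at the times in $[t-D,t)$, say at $\tau$, set $\sigma_t=1+\eta\xi_{t-\tau}$ using its template. Otherwise set $\sigma_t=1$.

The *strength* of a template at time $\tau$ is
$$\psi=\min\big\{\Delta,\ (S(\omega-W_\tau)-z)_+,\ (Q-D\eta/4)_+\big\},\qquad Q=-\sum_{j=1}^D\xi_j\cos Y_{\tau+j},$$
where the third entry is omitted if $\eta=0$. At time $t$, consider all pairs of a template and a time $\tau\in[t-2D,t-D)$, and give each pair the sign $\zeta_{t-\tau-D}$. Let $\psi_t^\pm$ be the largest strength among pairs of sign $\pm$, an empty maximum being zero. Define
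$$m_t=\tfrac14c_{3D}(\psi_t^+-\psi_t^-),\qquad Y_t=m_t+\sigma_t\varepsilon_t. \tag{8}$$

For fixed $\Xi$, both $m_t=m(X_t)$ and $\sigma_t$ are time invariant functions of the latest $3D$ lags. Replacing these lags $x$ by $x'$ changes each strength by at most $2\sum_{j\le3D}|x_j-x_j'|$. Also $|m|\le\rho$. Hence A1 and A2 hold.

**Step 3: The null, and stationarity.** The *refreshed* recursion is (8) with new templates at every time. Take independent copies $\Xi_\tau$ of $\Xi$, and at time $\tau$ use the templates $(W_\tau+\theta,\xi,\zeta)$ for $(\theta,\xi,\zeta)\in\Xi_\tau$. Their scores are $S(\theta)$, so the path depends on each $\theta$ only through $S(\theta)$.

In either recursion, condition on the Poisson processes. The transition densities $q$ are normal, with mean $|\mu|\le\rho$ and standard deviation $|\sigma-1|\le\eta$. With $\phi$ the standard normal density,
$$\int\frac{\phi^2}{q}=\frac{\sigma^2}{\sqrt{2\sigma^2-1}}\exp\Big(\frac{\mu^2}{2\sigma^2-1}\Big)\le e^{C_1(\eta^2+\rho^2)}$$
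for an absolute constant $C_1$. Let $f_1,f_2$ be the $\gamma$-densities of the next $3D$ values from two initial states. For $\epsilon_0$ small, successive integration gives $\int f_i^{-1}d\gamma\le\sqrt n/2$. By Cauchy-Schwarz,
$$\int\min(f_1,f_2)\,d\gamma\ge\Big(\int(f_1^{-1}+f_2^{-1})\,d\gamma\Big)^{-1}\ge n^{-1/2}.$$

Thus every $3D$ steps contract total variation by the factor $1-n^{-1/2}$. For fixed $\Xi$, the chain (8) is therefore uniformly ergodic and has a stationary version. For the refreshed recursion, the finite dimensional laws converge in total variation as the starting time tends to $-\infty$, and their limit $P_0$ is stationary.

From now on, start both recursions with $Y_t=\varepsilon_t$ for $t\le-n$. In each case the law of $(Y_t,m_t)_{1\le t\le n}$ is within total variation
$$(1-n^{-1/2})^{\lfloor n/(3D)\rfloor}=o(1)$$
of its stationary counterpart, uniformly in $\Xi$.

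In the refreshed recursion, the signs used at time $t$ are used at no other time. Reversing all of them changes $m_t$ to $-m_t$, and leaves $\sigma_t$ and the earlier observations unchanged. Hence
$$E(e^{\lambda Y_t}\mid X_t)\le\cosh(\lambda\rho)\,e^{\lambda^2(1+\eta)^2/2}\le e^{\lambda^2}.$$
Integrate this over an event determined by finitely many lags and pass to the limit by Fatou's lemma. It follows that $P_0\in\mathcal N$.

**Step 4: The size of the mean.** Work with the refreshed recursion. Let $G_t$ be the event that

(a) there is exactly one full hit in $[t-3D,t)$, and its time $\tau$ lies in $[t-2D,t-D)$;

(b) this hit has strength $\Delta$;

(c) every partial hit in $[t-2D,t-D)$ has strength zero.

On $G_t$ we have $|m_t|=\rho$. Condition on all errors and Poisson processes with index below $t-3D$. Full hits arrive at rate $1/D$, so (a) has probability $e^{-3}$. Partial hits are independent of full hits, and by (7) their expected number in $D$ periods is at most $e^R-1$.

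If $\eta=0$, then (b) is automatic, and (c) fails with probability at most $e^{1/4}-1<0.3$.

Suppose that $\eta>0$, and condition also on (a). Then $\sigma_{\tau+j}=1+\eta\xi_j$ for $1\le j\le D$. The vector $\xi$ appears in the formula for the mean only after time $\tau+D$. Revealing $(\xi_j,\varepsilon_{\tau+j})$ in order, we find that the $j$th term of $Q$ has conditional expectation
$$\cos(m_{\tau+j})\,e^{-(1+\eta^2)/2}\sinh\eta\ge\eta/2 .$$
By Azuma-Hoeffding, $Q\ge3D\eta/8$ except with probability $e^{-K/128}\le e^{-1}$. Since $\Delta\le D\eta/8$, this implies (b).

The vector $\xi$ of a partial hit has no influence on the observations in its own $Q$. That hit therefore has $Q>D\eta/4$ with conditional probability at most $e^{-K/32}$. So (c) fails with probability at most $e^{R-K/32}\le e^{-2}$.

In both cases $G_t$ has conditional probability at least $1/50$. The event $G_{t-3D}$ is determined by the conditioning variables. Applying Azuma-Hoeffding along each residue class modulo $3D$ gives
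$$P\Big\{\frac1n\sum_{t=1}^nm_t^2<\frac{\rho^2}{100}\Big\}\le3De^{-cn/D}=o(1). \tag{9}$$
The sign reversal of Step 3 preserves $G_t$. Consequently every forecast satisfies
$$P\{|\widetilde m_t-m_t|\ge\rho\}\ge1/100. \tag{10}$$

**Step 5: Coupling.** Up to time $n$, at most $3n$ windows $W_\tau$ are used. Put $B_\tau=\{\omega:S(\omega-W_\tau)>z\}$. In the refreshed recursion, say that a *collision* occurs if the location $W_\tau+\theta$ of some hit lies in $B_{\tau'}$ for some $\tau'\ne\tau$. We first show that collisions are unlikely.

For $\tau>\tau'$, the terms of $S(W_\tau-W_{\tau'})$ are $\cos(2Y_{\tau-D+j}-2Y_{\tau'-D+j})$. Given the Poisson processes and the observations before time $\tau-D+j$, each has mean at most $e^{-2(0.9)^2}<1/5$. Hence, outside an event of probability $9n^2e^{-D/800}=o(1)$,
$$S(W_\tau-W_{\tau'})\le D/4\quad\text{for all }\tau\ne\tau'.$$
By (6), all scores are at most $3z_0$ outside an event of probability $3nMp(3z_0)=o(1)$.

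Condition on the errors and all the triples $(S(\theta),\xi,\zeta)$, and suppose that neither exceptional event occurs. The path is now fixed, while the law of each $\theta$ remains invariant under permutations and sign changes of its coordinates.

Take a hit $\theta$ at time $\tau$, and put $\varphi=W_\tau-W_{\tau'}$. Under a uniform signed permutation of $\theta$, the mean of $S(\theta+\varphi)$ is
$$S(\theta)S(\varphi)/D\le3z_0/4.$$
Reveal the signed permutation one position at a time. Two choices at a position can be coupled so that at most two summands differ, so the martingale differences have range at most 4. Therefore $S(\theta+\varphi)>z$ has probability at most $e^{-H/128}=n^{-8}$. The expected number of hits is at most $3ne^R\le3n^2$. A union bound shows that a collision has probability $o(1)$.

We now assemble a single configuration $\Xi$. On $B_\tau\setminus\bigcup_{\tau'<\tau}B_{\tau'}$, use the templates of time $\tau$. Outside all the $B_\tau$, use a further independent Poisson process.

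To identify its law, let $\Xi^{(\tau)}$ be assembled in the same way from the times up to $\tau$ only. Given the errors and the $\Xi_{\tau'}$ with $\tau'<\tau$, the windows up to $W_\tau$ are known. The configurations $\Xi^{(\tau)}$ and $\Xi^{(\tau-1)}$ agree on $\bigcup_{\tau'<\tau}B_{\tau'}$. Outside that set, both are conditionally Poisson with the original intensity. By induction, $\Xi$ has the law in Step 2 and is independent of the errors.

If there is no collision, the templates of $\Xi$ in $B_\tau$ are exactly the hits at time $\tau$ of the refreshed recursion. Only hits affect (8), so the two recursions then produce the same $(Y_t,m_t)$ for all $t\le n$.

**Step 6: Conclusion.** By Steps 3 and 5, the mixture over $\Xi$ of the stationary laws of $(Y_1,\ldots,Y_n)$ is within $o(1)$ of $P_0$ in total variation. The average power of a test is thus at most its size plus $o(1)$. Also, (9) and (10) hold under this mixture up to $o(1)$.

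By Markov's inequality, outside a set of $\Xi$ of probability $o(1)$, we have $\|m\|_n\ge\rho/10$ with conditional probability $1-o(1)$. Among these $\Xi$, one gives power at most the size plus $o(1)$. This proves (i). Averaging (10) over $t$ proves (ii). ∎

### 4.2 Proof of Theorem 2

Under the null, $\exp\{\sum_{s\le t}(g_sY_s/2-g_s^2/4)\}$ is a supermartingale for each $g$. Markov's inequality and a union bound give size at most $1/n$.

Take a model in $\mathcal A_\delta$ and put $e_t(g)=g_t-m(X_t)$. Replacing the unobserved lags by zero changes $g(X_t)$ by at most $Ct^{1-a}$ in $L^2$. The element $g^*$ supplied by Lemma 3 therefore satisfies
$$\frac1n\sum_tEe_t(g^*)^2\le C\bar r_n(\delta)^2. \tag{11}$$
We have the identity
$$g_tY_t-\tfrac12g_t^2=\tfrac12m(X_t)^2-\tfrac12e_t(g)^2+g_tu_t.$$
So acceptance implies
$$\|m\|_n^2\le\frac1n\sum_te_t(g^*)^2+\frac2n\Big|\sum_tg_t^*u_t\Big|+\frac4n\log(n|\mathcal G|).$$
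The right side has expectation at most $C\bar r_n(\delta)^2+Cn^{-1/2}\le C\bar r_n(\delta)^2$. Markov's inequality gives the bound for the test.

For the forecasts, put
$$J_t=\frac1{|\mathcal G|}\sum_g\exp\sum_{s=1}^t\Big\{\frac{e_s(g)u_s}4-\frac{e_s(g)^2}8\Big\},\qquad J_0=1.$$
The summands of $J_{t-1}$ are proportional to $w_t(g)$. Since $|e_t(g)|\le2$,
$$E(J_t/J_{t-1}\mid\mathcal F_{t-1})\le\sum_gw_t(g)e^{-e_t(g)^2/16}\le1-\frac1{20}\sum_gw_t(g)e_t(g)^2 .$$
Jensen's inequality gives
$$E\log J_n\le-\frac1{20}\sum_tE\{\widehat m_t-m(X_t)\}^2.$$
Keeping only the summand $g^*$ gives $E\log J_n\ge-\sqrt n-\frac18\sum_tEe_t(g^*)^2$. Now apply (11). ∎

### 4.3 Proof of Lemmas 1, 2 and 3

*Lemma 1.* The conditional density $q$ of $u_t$ satisfies
$$\int q^2/\phi=\{1-(\sigma_t^2-1)^2\}^{-1/2}\le e^{4\delta^2}.$$
Integrate out $u_{t-1},\ldots,u_{t-D}$ in this order, applying Cauchy-Schwarz each time. ∎

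*Lemma 2.* By approximation we may take $h$ smooth. For independent standard Gaussian vectors $Z,Z'$, put $Z_\vartheta=Z\cos\vartheta+Z'\sin\vartheta$ and $\vartheta_0=\arccos e^{-\tau}$. Then
$$Th(Z)-h(Z)=E\Big[\int_0^{\vartheta_0}\nabla h(Z_\vartheta)\cdot\dot Z_\vartheta\,d\vartheta\ \Big|\ Z\Big].$$
The vector $\dot Z_\vartheta$ is standard Gaussian and independent of $Z_\vartheta$. Jensen's inequality gives
$$\int e^{\lambda(Th-h)}d\gamma\le e^{\lambda^2\vartheta_0^2V/2}.$$
Since $\vartheta_0^2\le3\min(\tau,1)$, the claim follows from Chernoff's bound. ∎

*Lemma 3.* **Step 1: Passing to the errors.** We use the causal representation of Doukhan and Wintenberger (2008), keeping track of its Lipschitz constants. The equation
$$F(u)=m\big((u_j+F(u_{j+1},u_{j+2},\ldots))_{j\ge1}\big)$$
has a unique bounded Borel solution $F_m$, because its right side is a $\kappa$-contraction in the supremum norm. The same contraction, applied along a path, gives $m(X_t)=F_m(U_t)$.

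Iteration from $F=0$ shows that $F_m$ satisfies the inequality in A1 with constants $\sum_{k\ge1}c_j^{*k}$, where $*$ denotes convolution. If $k$ positive integers sum to $j$, one of them is at least $j/k$. Thus $c_j^{*k}\le k^{a+1}\kappa^{k-1}c_j$, and the constants of $F_m$ are at most $Cj^{-a}$.

For $m,g\in\mathcal L$, the equation for $F_g$ gives
$$|m(X_t)-g(X_t)|\le|(F_m-F_g)(U_t)|+\sum_jc_j|(F_m-F_g)(U_{t-j})|. \tag{12}$$
It therefore suffices to bound $(F_m-F_g)(U_t)$ in $L^2$, uniformly in $t$.

**Step 2: The net.** In this proof let $d=2^\ell$, with the integer $\ell$ chosen below. Put $k_*=\lceil a\ell/(a-1)\rceil$ and $D_*=2^{k_*+1}-1$. Let $F_m^\circ$ be $F_m$ with the arguments after the $D_*$th set to zero. Then
$$\|(F_m-F_m^\circ)(U_t)\|_{L^2}\le CD_*^{1-a}\le Cd^{-a}. \tag{13}$$

For $0\le k\le k_*$, *block* $k$ consists of the coordinates $2^k\le j<2^{k+1}$. Set
$$q_k=d\,2^{2a(\ell-k)}\quad(k\le\ell),\qquad q_k=d\,(1+k-\ell)^{-3}\quad(k>\ell).$$
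Let $\Pi_k$ be the $L^2(\gamma)$ projection onto polynomials of degree at most $q_k$ in block $k$, the other coordinates being held fixed. The product $\Pi=\prod_k\Pi_k$ has rank
$$N=\prod_k\binom{2^k+\lfloor q_k\rfloor}{2^k}.$$
Apply $\log\binom{x+y}x\le x\log\{e(1+y/x)\}$, with $x=2^k$ for $k\le\ell$ and $x=\lfloor q_k\rfloor$ for $k>\ell$. This gives
$$\log N\le C\sum_{k\le\ell}2^k(1+\ell-k)+Cd\sum_{i\ge1}(1+i)^{-2}\le Cd.$$

The functions $\Pi F_m^\circ$ lie in the unit ball of an $N$-dimensional space. Put $\epsilon=e^{-D_*}d^{-3a}$, and choose $\mathcal G\subset\mathcal L$ so that the $\Pi F_g^\circ$, $g\in\mathcal G$, form a maximal $\epsilon$-separated subset of them. Then
$$\log|\mathcal G|\le N\log(3/\epsilon)\le e^{C_2d}$$
for some $C_2=C_2(a)$. Take the largest $\ell$ with $e^{C_2d}\le\sqrt n$, so that $d\asymp\log n$.

Given $m$, choose $g\in\mathcal G$ such that $f=F_m^\circ-F_g^\circ$ has $\|\Pi f\|_{L^2(\gamma)}\le\epsilon$. We have $|f|\le2$. The squared Euclidean Lipschitz constant of $f$ in block $k$ is at most $V_k=C2^{k(1-2a)}$.

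**Step 3: A tail bound for $f(U_t)$.** Fix $s\ge1$ and put
$$v_k=s+|k-\ell|+2^{k+2}\delta^2,\qquad b_k=\sqrt{V_k}\,\min\big(v_k/\sqrt{q_k},\ \sqrt{v_k}\big).$$
Let $T_k$ be the Ornstein-Uhlenbeck operator on block $k$ at time $v_k/q_k$, and let $T=\prod_kT_k$. Write $T_{<k}$ and $\Pi_{<k}$ for the products over blocks below $k$. Telescoping twice gives
$$f=\sum_k(I-T_k)T_{<k}f+\sum_k\Pi_{<k}(I-\Pi_k)Tf+\Pi Tf. \tag{14}$$

Fix arbitrary values for the blocks above $k$, and give blocks $0,\ldots,k$ the law $\gamma$. Smoothing other blocks does not increase the Lipschitz constant in block $k$. By Lemma 2, the $k$th term of the first sum exceeds $4b_k$ in absolute value with probability at most $2e^{-2v_k}$.

For the second sum, recall that the Hermite components of a function $h$ satisfy $\sum_jj\|h_j\|^2=\|\nabla h\|^2$. On degrees above $q_k$, the operator $T_k$ contracts by at least the factor $e^{-v_k}$. Also, $\Pi_{<k}$ is an orthogonal projection in the variables being integrated. The $k$th term therefore has $L^2$ norm at most
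$$e^{-v_k}\{V_k/\max(q_k,1)\}^{1/2}\le e^{-v_k}b_k.$$
Its absolute value exceeds $b_k$ with probability at most $e^{-2v_k}$.

Both bounds are uniform in the blocks above $k$, so Lemma 1 applies with $D=2^{k+1}-1$. At the argument $U_t$, the union of these two events has probability at most $\sqrt3\,e^{-s-|k-\ell|}$. This is where the direction of time is used.

Finally, $\|\Pi Tf\|=\|T\Pi f\|\le\epsilon$. Lemma 1 with $D=D_*$ gives $P\{|\Pi Tf(U_t)|>d^{-a}\}\le d^{-2a}$. Altogether,
$$P\Big\{|f(U_t)|>d^{-a}+5\sum_kb_k\Big\}\le Ce^{-s}+d^{-2a}. \tag{15}$$

**Step 4: Summation.** For $i\ge0$,
$$\sqrt{V_k/q_k}\le Cd^{-a}\times\begin{cases}2^{-i/2},&k=\ell-i,\\ 2^{i(1/2-a)}(1+i)^{3/2},&k=\ell+i.\end{cases} \tag{16}$$
The function $v\mapsto\min(v/\sqrt q,\sqrt v)$ is subadditive. Separating the part $2^{k+2}\delta^2$ of $v_k$, we obtain
$$\sum_kb_k\le Csd^{-a}+Cd^{1-a}\sum_{i\ge0}\min\big\{\delta^22^{i(3/2-a)}(1+i)^{3/2},\ \delta\,2^{i(1-a)}\big\}.$$
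For $a>3/2$ the last series is at most $C\delta^2$. For $a\le3/2$ and $\delta>0$, use the first entry when $2^i\le\delta^{-2}$ and the second otherwise. The series is then at most $C\delta^{2a-1}\log^{5/2}(1/\delta)$.

In all cases $\sum_kb_k\le Cs\,\bar r_n(\delta)$. Since (15) holds for every $s\ge1$ and $|f|\le2$, integration gives $Ef(U_t)^2\le C\bar r_n(\delta)^2$. Combine this with (12) and (13). ∎

### 4.4 Proof of Theorem 3

*Upper bound.* Construct $\mathcal G$ and $f$ as in Step 2 of the proof of Lemma 3, with $m$ in place of $F_m$. Integrating out $Z_D,\ldots,Z_1$ in this order gives
$$EF(Z_1,\ldots,Z_D)\le e^{2D\delta^2}\|F\|_{L^2(\gamma)}. \tag{17}$$
Unlike Lemma 1, this applies only to functions of the first $D$ coordinates.

Let $f_k$ be the $\gamma$-average of $f$ over the blocks above $k$, so that $f_{k_*}=f$. Let $k_0$ be the least $k\le k_*$ with $2^k\ge\max(d\delta^{-1/a},\delta^{-2})$, or $k_0=k_*$ if there is none.

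The function $f_{k_0}$ inherits the bounds on $f$, including $\|\Pi f_{k_0}\|\le\epsilon$. Apply (14) to it with $v_k=s+|k-\ell|+2^{k_0+2}\delta^2$, using (17) with $D=2^{k_0+1}-1$ in place of Lemma 1. Then (15) holds for $f_{k_0}(X)$, and (16) gives
$$\|f_{k_0}(X)\|_{L^2}\le Cd^{-a}(1+2^{k_0}\delta^2)\le C\big(d^{-a}+\delta^{2-1/a}d^{1-a}\big).$$

For $k>k_0$, apply Lemma 2 in block $k$ with $\tau=\infty$, followed by (17). This shows that
$$|(f_k-f_{k-1})(X)|\le4\{V_k(s+2^{k+2}\delta^2)\}^{1/2}$$
except with probability $2e^{-s}$. As $2^k\delta^2\ge1$, this difference has $L^2$ norm at most $C\delta2^{k(1-a)}$. The sum over $k>k_0$ is at most $C\delta^{2-1/a}d^{1-a}$.

Thus $\mathcal G$ approximates $m$ at the stated rate. Use the weights (4) with $g_t=g(X_t)$, and set $\widehat m=n^{-1}\sum_t\sum_gw_t(g)g$. The forecasting argument of Section 4.2 applies with $X_t$ included in $\mathcal F_{t-1}$. Since $w_t$ is independent of $X_t$, Jensen's inequality gives the required risk bound for $\widehat m$.

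*Lower bound.* Return to the notation of Section 4.1, with $d=\log n$ and $D=\lceil C_0d\rceil$. For $\delta>0$ put
$$\eta=\min\{\delta,1/(4C_0)\},\qquad D'=\lceil D\eta^{-1/a}\rceil,\qquad K=D'\eta^2.$$
Then $K\le d$ and $K\asymp d\delta^{2-1/a}$. If $K\ge128$, take $R=K/64$. If $K<128$ or $\delta=0$, take instead $\eta=0$, $D'=D$ and $R=1/4$. Choose $z$ and $\Delta\asymp R$ as in (7).

A template now has a pattern $\xi\in\{\pm1\}^{D'}$ and a single sign $\zeta$, and the total intensity is $1/p(z+\Delta)$. The window of $x$ is $W=2(x_1,\ldots,x_D)$. If it has exactly one full hit, put $\sigma_{D+j}=1+\eta\xi_j$ for $j\le D'$. All other $\sigma_j$ equal one.

With $Q=-\sum_{j\le D'}\xi_j\cos x_{D+j}$, define the strength as
$$\min\big\{c_D\Delta,\ c_D(S(\omega-W)-z)_+,\ c_{D+D'}(Q-D'\eta/4)_+\big\},$$
again omitting the third entry if $\eta=0$. Then $m=(\psi^+-\psi^-)/4$ belongs to $\mathcal L$, and S holds.

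Generate $n+1$ observations with refreshed templates. The last has exactly one full hit with probability $e^{-1}$. The two estimates for $Q$ in Step 4 of Section 4.1 hold with $D'$ in place of $D$. So with probability at least $1/50$, a single template has positive strength and the conditional mean of the last observation has absolute value at least
$$\rho=\tfrac14\min\{c_D\Delta,\ c_{D+D'}D'\eta/8\}\asymp d^{-a}+\delta^{2-1/a}d^{1-a}.$$
Here the second entry of the minimum is omitted if $\eta=0$. On this event, the sign of the conditional mean is fair given the first $n$ observations and $X_{n+1}$. Any estimator therefore errs by at least $\rho$ with probability at least $1/100$.

The $n+1$ windows are built from independent standard Gaussian vectors. The intensity is still at most $e^{8H}$, and the expected number of hits is at most $(n+1)e^R\le3n^2$. Step 5 of Section 4.1 therefore couples this sample, with probability $1-o(1)$, to one generated by a single $\Xi$. Hence some $\Xi$ gives mean squared error at least $\rho^2/200$. ∎

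## References

Adcock, B., Griebel, M., Maier, G., 2024. *The sample complexity of learning Lipschitz operators with respect to Gaussian measures*. arXiv:2410.23440.

Adcock, B., Maier, G., Parhi, R., 2025. *Towards sharp minimax risk bounds for operator learning*. arXiv:2512.17805.

Andoni, A., Indyk, P., 2006. *Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions*. Proceedings of the 47th IEEE Symposium on Foundations of Computer Science, 459-468.

Avellaneda, M., Levy, A., Parás, A., 1995. *Pricing and hedging derivative securities in markets with uncertain volatilities*. Applied Mathematical Finance, 2, 73-88.

Bizeul, P., Klartag, B., 2025. *Entropy and learning of Lipschitz functions under log-concave measures*. arXiv:2509.10355.

de Jong, R. M., 1996. *The Bierens test under data dependence*. Journal of Econometrics, 72, 1-32.

Doukhan, P., Wintenberger, O., 2008. *Weakly dependent chains with infinite memory*. Stochastic Processes and their Applications, 118, 1997-2013.

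Escanciano, J. C., Velasco, C., 2006. *Generalized spectral tests for the martingale difference hypothesis*. Journal of Econometrics, 134, 151-185.

Guay, A., Guerre, E., Lazarová, Š., 2013. *Robust adaptive rate-optimal testing for the white noise hypothesis*. Journal of Econometrics, 176, 134-145.

Hong, S. Y., Linton, O., 2016. *Asymptotic properties of a Nadaraya-Watson type estimator for regression functions of infinite order*. arXiv:1604.06380.

Ingster, Yu., Stepanova, N., 2011. *Estimation and detection of functions from anisotropic Sobolev classes*. Electronic Journal of Statistics, 5, 484-506.

Ledoux, M., 1994. *Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space*. Bulletin des Sciences Mathématiques, 118, 485-510.

Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer, Berlin.

Linton, O. B., Sancetta, A., 2009. *Consistent estimation of a general nonparametric regression function in time series*. Journal of Econometrics, 152, 70-78.

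Liu, Y., 2026. *Sharp minimax rates for learning Lipschitz operators under product measures*. arXiv:2612.00555.

Mas, A., 2012. *Lower bound in regression for functional data by representation of small ball probabilities*. Electronic Journal of Statistics, 6, 1745-1778.

Meister, A., 2016. *Optimal classification and nonparametric regression for functional data*. Bernoulli, 22, 1729-1744.

Paninski, L., 2008. *A coincidence-based test for uniformity given very sparsely sampled discrete data*. IEEE Transactions on Information Theory, 54, 4750-4755.

Pisier, G., 1986. *Probabilistic methods in the geometry of Banach spaces*. Lecture Notes in Mathematics, 1206, Springer, 167-241.

Shah, R. D., Peters, J., 2020. *The hardness of conditional independence testing and the generalised covariance measure*. Annals of Statistics, 48, 1514-1538.

Yang, Y., Barron, A., 1999. *Information-theoretic determination of minimax rates of convergence*. Annals of Statistics, 27, 1564-1599.
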